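# Skewness and the Price of Adaptivity to Smoothness in $\mathcal X$-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In stochastic continuum-armed bandits, not knowing the smoothness $\alpha$ of the reward function costs a polynomial factor in cumulative regret. We show that this cost is governed by *skewness*, the distance from the maximizer to the barycenters of the level sets. For weakly Lipschitz rewards on $[0,1]^d$ and any regret budget on smooth functions, we determine the unavoidable regret beyond that budget at every smoothness and skewness, up to a factor $n^{o(1)}$. Our strategy knows neither parameter. For $d\ge2$, a version whose only input is the horizon is minimax optimal up to logarithms, for every $\alpha>0$, on functions of skewness at most $n^{-1/(4\alpha+2d)}$. For $d\ge 2$ and centrally symmetric rewards that are minimal on the boundary, a second strategy attains the known-smoothness rate, up to logarithms, for every smoothness and margin exponent.

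**Keywords:** continuum-armed bandits, adaptivity, shape constraints, symmetry, minimax rates

## 1. Introduction

A learner who tunes a continuous parameter online must decide how finely to search. A coarse search can miss a narrow peak, and a fine one wastes rounds on arms that already look bad. This paper asks which geometric feature of the reward function makes the dilemma costly.

**Continuum-armed bandit problems.** The learner makes $n$ noisy evaluations of a function $f$ on $[0,1]^d$ and competes with its maximum $M(f)$. Suppose that $f$ has smoothness $\alpha$ and that its $u$-optimal set has volume $O(u^\beta)$. Strategies tuned with $\alpha$ have regret
$$\tilde O\big(n^{(\alpha+d-\alpha\beta)/(2\alpha+d-\alpha\beta)}\big) \tag{1}$$
(Kleinberg, 2004; Auer et al., 2007; Bubeck et al., 2011). Potfer and Perchet (2026) give finer instance-dependent bounds for known Lipschitz smoothness.

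**Adaptivity in continuum-armed bandits.** Locatelli and Carpentier (2018) proved that (1) cannot be attained for all $\alpha$ at once. For $\beta=0$, regret $b$ on a smoother class forces regret of order $nb^{-\alpha/(\alpha+d)}$ at smoothness $\alpha$. Hadiji (2019) showed that this trade-off is tight up to logarithms, even if smoothness is assumed only at the maximizer. Related trade-offs appear in Krishnamurthy et al. (2019) and Liu et al. (2021).

**Extra-information and shape constraints.** Locatelli and Carpentier ask for natural conditions that restore adaptivity. Published answers are mainly of three kinds. The learner may be told a number, namely $M(f)$ or the optimal rate (Locatelli and Carpentier, 2018). The class may be restricted so that the rate is $\sqrt n$ at every smoothness (Combes and Proutiere, 2014; Bull, 2015). Or $f$ may be self-similar, so that $\alpha$ can be estimated (Minsker, 2013; Gur et al., 2022; Ma and Cai, 2025). Our condition is geometric. It gives the learner no number, does not reveal $\alpha$, and leaves the minimax rate $n^{(\alpha+d)/(2\alpha+d)}$ unchanged.

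**Symmetry in statistics and optimization.** A center of symmetry can be estimated efficiently without knowing the symmetric shape (Stein, 1956; Stone, 1975; Dalalyan et al., 2006). In optimization, averaging the best sampled points is a basic step of the cross-entropy method and of evolution strategies (Rubinstein and Kroese, 2004; Meunier et al., 2020). We turn this step into a confidence region for the maximizer. If $f$ is nearly flat, exploration is cheap. If it is not, the region shrinks quickly, and little space remains in which a narrow peak can hide.

### 1.1. Contributions and Outline

- Theorem 1 gives a strategy for all weakly Lipschitz functions whose regret improves as the unknown skewness decreases. Theorem 2 is a matching lower bound, up to the regret budget and a factor $n^{o(1)}$. At maximal skewness the two reduce to the known trade-off.
- For $d\ge2$, adaptivity to all $\alpha>0$ costs only logarithms when the skewness is at most $n^{-1/(4\alpha+2d)}$ (Corollary 1). When only $k$ coordinates have zero skewness, we find exactly which ranges of smoothness allow adaptivity (Corollary 2).
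- For $d\ge2$ and centrally symmetric rewards that are minimal on the boundary, one strategy attains (1) for all $\alpha$ and $\beta$ (Theorem 3).

Section 2 introduces the setting and a localization subroutine. Section 3 treats skewness, and Section 4 treats the margin. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. Objective

At each time $t\le n$ the learner chooses $X_t\in[0,1]^d$ and observes $Y_t=f(X_t)+\epsilon_t$. Given $X_t$ and the past, $\epsilon_t$ is centered and 1-sub-Gaussian. The horizon $n$ is known. The function $f:[0,1]^d\to[0,1]$ is measurable and attains its maximum. We write $|\cdot|$ for the sup norm, $\mu$ for Lebesgue measure, and
$$\Delta(x)=M(f)-f(x),\qquad \mathcal X(u)=\{\Delta\le u\},\qquad V(u)=\mu(\mathcal X(u)),\qquad \omega=M(f)-\inf f .$$
The regret is $R_n=\sum_{t\le n}\Delta(X_t)$. We set $\varepsilon_\alpha=n^{-\alpha/(2\alpha+d)}$, so that the minimax rate without margin is $n\varepsilon_\alpha$.

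The symbol $\lesssim$ hides constants that depend on $d$ and on the smoothness and margin parameters. They never depend on $n$, $f$, the skewness or the budget. Throughout, $n$ is larger than such a constant. A *dyadic* number is one of $1,\frac12,\frac14,\dots$

### 2.2. Assumptions

We use the smoothness classes of Locatelli and Carpentier (2018).

**Definition 1** *A function $f$ belongs to $\Sigma(\alpha)$, for $\alpha>0$, if $f(x)-f(y)\le\max\{\Delta(x),|x-y|^\alpha\}$ for all $x,y$.*

Such a function satisfies
$$\Delta(y)\le2\Delta(x)+|x-y|^\alpha,\qquad V(u)\ge u^{d/\alpha}\quad(u\le1). \tag{2}$$

**Definition 2** *Let $\tau\in[0,1]^d$. A function $f$ has skewness at most $\tau$ if it has a maximizer $c$ such that, for every level $a>\inf f$ and every coordinate $i$,*
$$\Big|\int_{\{f\ge a\}}(x^{(i)}-c^{(i)})\,dx\Big|\le\tau_i\,\mu(\{f\ge a\}).$$
*We write $\Sigma(\alpha,\tau)$ for the functions in $\Sigma(\alpha)$ with this property.*

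Every function has skewness at most $(1,\dots,1)$. Skewness zero means that every level set above the background has its barycenter at $c$.

For examples, extend $f$ by $\inf f$ outside the cube. Suppose the extension is invariant under a group of affine maps whose only common fixed point is the maximizer $c$. Then the skewness is zero, because affine maps preserve barycenters. The group need not be known, and $f$ need not be unimodal. One instance is the alignment reward $\int s(z)s(z+x-c)\,dz$ of an unknown nonnegative signal $s$, when its support fits in the cube. A mirror symmetry through $c$ in coordinate $i$ alone gives $\tau_i=0$.

### 2.3. A subroutine that locates the maximizer

We first make the law of an observation depend only on its mean. Let $\sigma_n=1+2\sqrt{\log n}$. Clip $Y_t$ to $[-\sigma_n,\sigma_n]$, and round it randomly and without bias to $U_t\in\{\pm\sigma_n\}$. Clipping changes the mean by at most $\int_{\sigma_n-1}^\infty2e^{-z^2/2}dz\le n^{-2}$. The whole run is therefore within total variation $1/n$ of one in which $U_t$ has mean exactly $f(X_t)$. We prove our upper bounds in that model, at an additive cost of one in expected regret.

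Let $L=C_0\log^2n$, with $C_0$ a large constant depending only on $d$. To *estimate an arm at precision $u$* is to average $s(u)=\lceil L/u^2\rceil$ fresh observations of it.

"With high probability" means with conditional probability at least $1-n^{-5}$ given the past. We use at most $n^3$ such statements, so their failure adds $O(1)$ to the expected regret. In particular, by Hoeffding's inequality, we may assume that every estimate at precision $u$ has error at most $u$.

**Algorithm 1: `Center`$(t)$.** For each pair of dyadic numbers $(u,\ell)$ with $\ell^{-d}s(u)\le t$:

1. Split the cube into cells of side $\ell$ and estimate their centers at precision $u$. Let $\hat M$ and $\hat m$ be the largest and smallest estimates. If $\hat M-\hat m<8u$, go to the next pair.
2. Let $E$ be the union of the cells with estimate at least $\hat M-17u$. Draw $N=\lfloor t/s(u)\rfloor$ independent points $Z_j$ from the density $p=\frac12(1+\mathbf 1_E/\mu(E))$.
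3. Estimate each $Z_j$ at precision $u$, and *accept* it if its estimate is at least $\hat M-4u$. Set $w_j=\mathbf 1\{Z_j\text{ accepted}\}/p(Z_j)$. If some point is accepted, record
$$\hat c=\frac{\sum_jw_jZ_j}{\sum_jw_j},\qquad r=\frac{\sqrt{L\sum_jw_j^2}+L}{\sum_jw_j}.$$

Return the record $(\hat c,r)$ with the smallest $r$. If no record has $r\le1$, return any point and $r=1$.

The density $p$ is a defensive mixture (Hesterberg, 1995). It keeps the radius valid when the grid is too coarse for $f$.

**Proposition 1** *Let $f\in\Sigma(\alpha,\tau)$ and $t\le2n$. `Center`$(t)$ makes $O(t\log^2n)$ pulls, and apart from the failures allowed above:*

*(i) $|\hat c^{(i)}-c^{(i)}|\le\tau_i+r$ for every $i$;*

*(ii) for every dyadic $u\le\omega/32$ with $tu^{2+d/\alpha}\ge L^2$,*
$$r\lesssim\frac{L}{u\sqrt t}\sqrt{\frac{V(64u)}{V(u)}}+\frac{L^2}{tu^{2+d/\alpha}} .$$

The proof is in Appendix A.

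## 3. Adaptivity to unknown smoothness and skewness

### 3.1. An adaptive strategy

The strategy has one parameter, a budget $b\in[\sqrt n,n]$. This is the regret we accept on very smooth functions. The default is $b=\sqrt n$.

**Algorithm 2.**

*Phase 1.* Run `Center`$(t)$ for $t=1,2,4,\dots$ until it returns $r\le\max\{\sqrt t/b,\ t/n\}$. Keep the last $t$ and $\hat c$.

*Phase 2.* Define a distribution $\pi$ with independent coordinates. For coordinate $i$, draw $m$ uniformly from $\{0,\dots,\lceil\log_2n\rceil\}$, and then a uniform point of $[0,1]\cap[\hat c^{(i)}-2^{-m},\hat c^{(i)}+2^{-m}]$. For $u=1,\frac12,\frac14,\dots$, until the horizon:

1. Form a pool from the current champion, if any, and $N_u=\lceil(\log n)^{d+2}\max\{bu,tu^2\}\rceil$ points drawn from $\pi$.
2. For $v=1,\frac12,\dots,u$, estimate each point of the pool at precision $v$. Discard those whose estimate is more than $2v$ below the best.
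3. Make any survivor the champion.

Step 2 is successive elimination (Even-Dar et al., 2006). Using fewer arms over time while carrying a summary forward follows Hadiji (2019) and Zhu and Nowak (2020).

Let $\varepsilon_*=\varepsilon_*(\alpha,\tau,b)$ be the unique solution $u>0$ of
$$bu=H\big(u,(bu)^{-1/2}\big),\qquad\text{where}\quad H(u,\delta)=\prod_{i=1}^d\max\Big\{1,\frac{\tau_i+\delta}{u^{1/\alpha}}\Big\}. \tag{3}$$
The left side is the number of arms that regret $b$ can test at precision $u$. That many arms locate a barycenter to within $(bu)^{-1/2}$. The right side counts the places where a peak of height $u$ can then still hide. The left side increases with $u$ and the right side does not, and $1/b\le\varepsilon_*\lesssim b^{-\alpha/(\alpha+d)}$.

**Theorem 1 (Upper bound)** *Let $d\ge1$ and $b\in[\sqrt n,n]$. For every $\alpha>0$, $\tau\in[0,1]^d$ and $f\in\Sigma(\alpha,\tau)$, Algorithm 2 satisfies*
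$$\mathbb E[R_n]\le\Lambda_n\big(b+n\varepsilon_\alpha+n\varepsilon_*(\alpha,\tau,b)\big),$$
*where $\Lambda_n\le\exp(C\sqrt{\log n})$ and $C$ depends only on $\alpha$ and $d$. If $b=\sqrt n$ or $\alpha\le d$, then $\Lambda_n$ is at most a constant times a power of $\log n$.*

### 3.2. A matching impossibility result

**Theorem 2 (Lower bound)** *Let the noise be standard Gaussian. Fix $\alpha,\gamma>0$, and let $\tau\in[0,1]^d$ and $b\in[\sqrt n,n]$. Every strategy has worst-case expected regret $\gtrsim n\varepsilon_\alpha$ on $\Sigma(\alpha,0)$. If its expected regret is at most $b$ throughout $\Sigma(\gamma)$, then*
$$\sup_{f\in\Sigma(\alpha,\tau)}\mathbb E[R_n]\gtrsim n\varepsilon_\alpha+n\varepsilon_*(\alpha,\tau,b).$$
*If some $\tau_i=1$, it suffices that the bound $b$ hold on $\Sigma(\gamma,0)$.*

For $b\ge n\varepsilon_\gamma$, Algorithm 2 has regret $bn^{o(1)}$ on all of $\Sigma(\gamma)$. Also, (3) gives $\varepsilon_*(\alpha,\tau,\lambda b)\ge\varepsilon_*(\alpha,\tau,b)/\lambda$ for $\lambda\ge1$. So the two theorems match at every $(\alpha,\tau)$ simultaneously, up to the budget $b$ and a factor $n^{o(1)}$.

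**Corollary 1** *Let $d\ge2$ and $b=\sqrt n$. For every $\alpha>0$ and every $f\in\Sigma(\alpha)$ with skewness at most $\bar\tau$ in each coordinate,*
$$\mathbb E[R_n]=\tilde O\Big(n^{\frac{\alpha+d}{2\alpha+d}}+\bar\tau^{\frac{\alpha d}{\alpha+d}}\,n^{\frac{\alpha+2d}{2\alpha+2d}}\Big).$$
*This is the minimax rate whenever $\bar\tau\le n^{-1/(4\alpha+2d)}$. The exponent of this threshold cannot be improved by any sequence of strategies whose regret exponent on $\Sigma(\gamma)$ tends to $1/2$ as $\gamma\to\infty$.*

**Example.** Take $d=2$ and $\alpha=1$, where the minimax rate is $n^{3/4}$. A strategy that approaches $\sqrt n$ on very smooth functions has worst-case exponent at least $5/6$ on $\Sigma(1)$. Algorithm 2 guarantees $\tilde O(n^{5/6})$ on the whole class, and $\tilde O(n^{3/4})$ as soon as the skewness is at most $n^{-1/8}$.

The next result treats zero skewness in some coordinates as a shape constraint.

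**Corollary 2** *Let $d\ge2$, $0\le k\le d$ and $0<\alpha<\gamma$. Let $\tau_i=0$ for $i\le k$ and $\tau_i=1$ otherwise. Say that adaptivity holds if one sequence of strategies has expected regret at most $n^{1+o(1)}\varepsilon_{\alpha'}$ on $\Sigma(\alpha',\tau)$ for every $\alpha'\in[\alpha,\gamma]$.*

- *If $2k<d$, adaptivity holds if and only if $(d-2k)\gamma\le d(\alpha+k)$.*
- *If $(d,k)=(2,1)$, it holds if and only if $\gamma\le3\alpha+2$.*
- *In all other cases it holds for every $\alpha$ and $\gamma$.*

The case $k=0$ is the impossibility theorem of Locatelli and Carpentier. One mirror symmetry along a coordinate already allows adaptivity over all Hölder exponents in $(0,1]$. For $d=1$ and zero skewness, the same computation gives adaptivity whenever $\gamma\le3\alpha+1$, which again covers $(0,1]$.

### 3.3. Discussion

Locatelli and Carpentier relate their lower bound to the non-existence of honest adaptive confidence sets. Zero skewness separates the two phenomena. Adaptive regret becomes possible, while the classical obstruction for confidence intervals (Low, 1997) remains.

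**Proposition 2** *Let the noise be standard Gaussian. Suppose a strategy outputs an interval that contains $M(f)$ with probability at least $0.9$ for every $f\in\Sigma(\alpha,0)$. Under $f\equiv0$, which lies in every $\Sigma(\gamma,0)$, the interval has length $\gtrsim\varepsilon_\alpha$ with probability at least $1/2$.*

Algorithm 2 relies on a confidence region for the *location* of the maximum. Its radius adapts to $f$, and its bias is bounded by the skewness whatever the smoothness.

The gain in exponent requires skewness that is zero or polynomially small in some coordinate. If every $\tau_i$ is a positive constant, Theorem 2 shows that the known trade-off persists.

## 4. Adaptivity to the margin under central symmetry

Let $\mathcal P(\alpha,\beta)$ be the set of $f\in\Sigma(\alpha)$ with $V(u)\le Bu^\beta$ for all $u>0$, where $0\le\beta\le d/\alpha$. Call $f$ *symmetric* if it equals $\inf f$ on the boundary of the cube and its extension by that constant satisfies $f(2c-x)=f(x)$ for some maximizer $c$. The learner can evaluate the extension anywhere in $\mathbb R^d$ by pulling the nearest point of the cube.

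### 4.1. Description of the Meta-Strategy

The Meta-Strategy runs *trials* indexed by a smoothness guess $\gamma$ and a number of cells $K$. It takes $K=1,2,4,\dots$, and for each $K$ it tries every $\gamma\in\{i/\log n:1\le i\le\log^2n\}$. It moves on only when the current trial is rejected.

A trial eliminates regions as if its guess were right, like the subroutine `SR` of Locatelli and Carpentier (2018). It then uses symmetry to check cheaply that it has missed no peak. The trial has levels $j=1,2,\dots$, with
$$u_j=2^{-j},\quad \ell_j=\tfrac14u_j^{1/\gamma},\quad W_j=[-\ell_j,\ell_j]^d,\quad t_j=\Big\lceil\frac{100L\sqrt{Kn}}{u_j}\Big\rceil,\quad \zeta_j=\frac{\sqrt{t_j/n}}{100}.$$
It starts from $\mathcal A_0=\Omega=[-1,2]^d$ and $\hat M_0=1$.

**Algorithm 3: level $j$ of a trial.**

1. *Estimate.* Let $S_j$ be the union of the cells of a grid of mesh $\ell_j$ that meet $\mathcal A_{j-1}+W_j$. Reject if there are more than $K$ cells. Pull $t_j$ independent uniform points of $S_j$. For $x\in\mathcal A_{j-1}$, let $x'$ be its rounding to a grid of mesh $\ell_j/n$, and set
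$$\hat\phi_j(x)=\frac{\mu(S_j)}{t_j\,\mu(W_j)}\sum_tU_t\mathbf 1\{X_t\in x'+W_j\}.$$

2. *Eliminate.* Let $\hat M_j=\max_{\mathcal A_{j-1}}\hat\phi_j$ and $\mathcal A_j=\{x\in\mathcal A_{j-1}:\hat\phi_j(x)\ge\hat M_j-20u_j\}$. Choose $x_j\in\mathcal A_j$ with $\hat\phi_i(x_j)\ge\hat M_i-3u_i$ for all $1\le i\le j$. Reject if there is no such point, or if $\hat M_j<\hat M_{j-1}-4u_j$.

3. *Localize.* Let $\chi$ denote clipping to $[0,1]$. Set
$$\hat G(x)=\min_{1\le i\le j}\chi\big(4+(\hat\phi_i(x)-\hat M_i)/u_i\big)$$
on $\mathcal A_j$, and $\hat G=0$ elsewhere. Choose $z$ with $\sup_x|\hat G(2z-x)-\hat G(x)|\le2\zeta_j$, or any $z$ if there is none. With $J=\lfloor1/(8\zeta_j)\rfloor$, set
$$T_j=z+\frac{\mathcal A_j+W_j-x_j}{2J}.$$

4. *Search.* For each dyadic $w\ge u_j$, draw $\lfloor t_j/s(w)\rfloor$ uniform points from $T_j$ and as many from $\Omega$. Estimate at precision $w$ those that lie in $S_j$. Reject if an estimate exceeds $\hat M_j+3w$. For $w=u_j$, reject also if a point $x$ has estimate at least $\hat M_j-3u_j$ and $(x+W_j)\cap\Omega\not\subset\mathcal A_j$.

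*Monitor.* At any time, reject if the sum of $\hat M_{j-1}-100u_j-U_t$ over the pulls of this level exceeds $\sqrt{nL}$.

Step 3 uses the fact that two point reflections compose to a translation. A nonzero function with small support can be nearly invariant under few translations.

### 4.2. Main result for the Meta-Strategy

**Theorem 3** *Let $d\ge2$. For all $\alpha>0$, $0\le\beta\le d/\alpha$ and $B>0$, none of them known to the learner, and for every symmetric $f\in\mathcal P(\alpha,\beta)$, the Meta-Strategy satisfies*
$$\mathbb E[R_n]=\tilde O\big(n^{(\alpha+d-\alpha\beta)/(2\alpha+d-\alpha\beta)}\big).$$

Without symmetry, this is the guarantee that Locatelli and Carpentier proved impossible. For $\beta=0$ the rate is minimax over symmetric functions, by Step 2 of Appendix B.2. For $\beta>0$ we do not claim that it is minimax over the symmetric subclass. We leave the case $d=1$ open.

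## Appendix A. Proofs of Section 2

**Proof of Proposition 1.** There are $O(\log^2n)$ pairs $(u,\ell)$, and each uses at most $2t$ pulls.

**Step 1: Coverage.** The output $r=1$ is always valid. Fix a pair that is not skipped, and condition on its first step. An arm of mean $y$ is accepted with a probability $\psi(y)$, which is a nondecreasing polynomial on $[0,1]$. The threshold satisfies $\hat M-4u\ge\hat m+4u\ge\inf f+3u$, so $\psi(\inf f)\le n^{-5}$.

Fix a coordinate $i$ and a sign, and let $e(x)=\pm(x^{(i)}-c^{(i)})-\tau_i$. By Definition 2,
$$\mathbb E[w_je(Z_j)]=\psi(\inf f)\int e+\int_{\inf f}^1\psi'(a)\Big(\int_{\{f\ge a\}}e\Big)da\le n^{-5}.$$
Since $|w_je(Z_j)|\le2w_j\le4$, Bernstein's inequality gives, with high probability,
$$\sum_jw_je(Z_j)\lesssim\sqrt{N\,\mathbb E[w_1^2]\log n}+\log n .$$
The multiplicative Chernoff bound gives $N\,\mathbb E[w_1^2]\lesssim\sum_jw_j^2+\log n$. Hence $\sum_jw_je(Z_j)\le\sqrt{L\sum_jw_j^2}+L$. Dividing by $\sum_jw_j$ proves (i).

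**Step 2: The accepted points.** Let $u$ be as in (ii), and take the dyadic $\ell\in(u^{1/\alpha}/2,u^{1/\alpha}]$. This pair is tried, since $\ell^{-d}s(u)\le2^{d+1}Lu^{-2-d/\alpha}\le t$. By (2), two points of one cell satisfy $\Delta(y)\le2\Delta(x)+u$. Write $M=M(f)$.

- The cell containing $c$ shows that $M-2u\le\hat M\le M+u$.
- Some point has gap at least $31u$, so the center of its cell has gap at least $15u$. Thus $\hat M-\hat m\ge12u$, and the pair is not skipped.
- Every $Z_j\in\mathcal X(u)$ is accepted, and every accepted point lies in $\mathcal X(7u)$.
- A cell meeting $\mathcal X(7u)$ has estimate at least $M-16u$, so it belongs to $E$. A cell of $E$ has a center with gap at most $20u$, so $E\subset\mathcal X(41u)$.

**Step 3: The radius.** All accepted points lie in $E$, so they share the weight $\bar w=2\mu(E)/(1+\mu(E))\le\min\{1,2V(64u)\}$. A draw falls in $\mathcal X(u)$ with probability $V(u)/\bar w$. We have $N\gtrsim tu^2/L$, and hence $NV(u)\gtrsim L$ by (2). Chernoff's bound gives $\sum_jw_j\ge NV(u)/2$ with high probability. Since $\sum_jw_j^2=\bar w\sum_jw_j$,
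$$r\lesssim\sqrt{\frac{L\,V(64u)}{NV(u)}}+\frac{L}{NV(u)},$$
which gives (ii). ∎

## Appendix B. Proofs of Section 3

### B.1. Proof of Theorem 1

Below, $\Lambda$ denotes a factor of the size allowed for $\Lambda_n$. It may change from line to line.

**Step 1: Phase 1 is affordable.** We claim that every $t$ reached in Phase 1 satisfies
$$t\omega\le\Lambda(b+n\varepsilon_\alpha). \tag{4}$$
Since $t$ starts at 1 and doubles, it suffices to prove (4) for a $t$ at which the stopping test fails. Such a $t$ is less than $n$, because $r\le1$. If $\omega\le\varepsilon_\alpha$, (4) is immediate, so assume $\omega>\varepsilon_\alpha$.

Put $y=t\omega^{2+d/\alpha}$. As $n\varepsilon_\alpha^{2+d/\alpha}=1$,
$$ty\le\Lambda n\quad\Longrightarrow\quad(t\omega)^2\le\Lambda n\,\omega^{-d/\alpha}\le\Lambda(n\varepsilon_\alpha)^2. \tag{5}$$
In particular (4) holds if $y\le\Lambda$. We may therefore assume that $y$ is large enough for the uses of Proposition 1(ii) below.

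Take the dyadic $u_0\in(\omega/64,\omega/32]$. Proposition 1(ii), with $V(64u_0)/V(u_0)\le u_0^{-d/\alpha}$, gives $r\lesssim L/\sqrt y$.

- If $b=\sqrt n$, the failed test gives $r^2>t/n$. So $ty\lesssim L^2n$, and (5) applies.
- If $\alpha\le d$, use $r>t/n$ to get $t^2y\lesssim L^2n^2$. Then $(t\omega)^3\lesssim L^2n^2\omega^{1-d/\alpha}\le L^2(n\varepsilon_\alpha)^3$.

In the remaining case, let $m=\lceil\sqrt{\log n}\rceil$ and $u_i=64^{-i}u_0$. Since $\omega>n^{-1/2}$,
$$\prod_{i=1}^m\frac{V(64u_i)}{V(u_i)}\le u_m^{-d/\alpha}\le n^{C}.$$
So one of the ratios is at most $\exp(C\sqrt{\log n})$. For that $u_i$, Proposition 1(ii) gives
$$r\le\Lambda\Big(\frac1{\omega\sqrt t}+\frac1y\Big).$$
If the first term is the larger, $r>\sqrt t/b$ gives $t\omega\le\Lambda b$. Otherwise $r>t/n$ gives $ty\le\Lambda n$, and (5) applies. This proves (4).

Each pull costs at most $\omega$, so Phase 1 has regret $\lesssim t\omega\log^2n$.

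**Step 2: The pools contain good points.** Let $\bar\varepsilon=\max\{\varepsilon_\alpha,\varepsilon_*\}$, and fix a dyadic $u\ge\bar\varepsilon$. Put
$$h=u^{1/\alpha},\qquad\delta=(bu)^{-1/2},\qquad\rho=\min\{1,\max\{\sqrt t/b,t/n\}\}\ge1/n .$$
By Proposition 1(i), $|\hat c^{(i)}-c^{(i)}|\le\tau_i+\rho$. So one of the intervals used by $\pi$ in coordinate $i$ contains $c^{(i)}$ and has length at most $4(\tau_i+\rho)$. Points within $h$ of $c$ lie in $\mathcal X(u)$, and therefore
$$\pi(\mathcal X(u))\gtrsim(\log n)^{-d}/H(u,\rho).$$

We show that $H(u,\rho)\lesssim\max\{bu,tu^2\}$. From $u\ge\varepsilon_*$ we have $H(u,\delta)\le bu$. From $u\ge\varepsilon_\alpha$ we have $h^{-d}\le nu^2$.

Let $I=\{i:\rho>\max(\tau_i,h,\delta)\}$. Every factor of $H(u,\rho)$ is $\lesssim1/h$. The factors in $I$ are $\lesssim\rho/h$. The others are at most a constant times the corresponding factors of $H(u,\delta)$. There are four cases.

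- If $I$ is empty, $H(u,\rho)\lesssim bu$.
- If $I$ is nonempty and $\rho\le t/n$, then $H(u,\rho)\lesssim\rho h^{-d}\le tu^2$.
- If $I$ has at least two elements and $\rho\le\sqrt t/b$, then $H(u,\rho)\lesssim\rho^2h^{-d}\le tu^2$, since $b^2\ge n$.
- If $I$ has one element and $\rho\le\sqrt t/b$, then $H(u,\rho)\lesssim(\rho/\delta)\,bu\le\sqrt{bu\cdot tu^2}$.

Thus $N_u\,\pi(\mathcal X(u))\gtrsim\log^2n$, and with high probability the pool meets $\mathcal X(u)$.

**Step 3: Regret of Phase 2.** Let $\Delta_u$ be the smallest gap in the pool at stage $u$. A point attaining it is never discarded, and the survivors at precision $v$ have gap at most $\Delta_u+4v$. Hence $\Delta_{u/2}\le\Delta_u+4u$. Together with Step 2, this gives $\Delta_u\lesssim u+\bar\varepsilon$ at every stage.

A stage $u<1$ starts only if $s(2u)\le n$. So there are $O(\log n)$ stages, and each has $bu\ge1$. Stage $u$ makes $n_u\lesssim N_uL/u^2$ pulls.

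If $tu^2\ge bu$, its regret is at most $n_u\omega=\tilde O(t\omega)$. Otherwise, its regret is at most
$$n_u\Delta_u+(N_u+1)\sum_{v\ge u}8v\,s(v)\lesssim n_u\bar\varepsilon+N_uL/u=n_u\bar\varepsilon+\tilde O(b).$$
Summing over the stages and using (4) proves the theorem. ∎

### B.2. Proofs of Theorem 2 and Proposition 2

We hide a narrow peak, as in Locatelli and Carpentier (2018). To control the skewness, we also translate the visible part of the function by an undetectable amount.

**Step 1: Two tools.** Fix an integer $q\ge\max\{2,\alpha,\gamma\}$, to be taken large. Let $\xi$ be $\lambda$-Lipschitz with values in $[0,1]$. If $\theta(2q\lambda)^\alpha\le1$, then
$$\theta\xi(y)^q-\theta\xi(x)^q\le\max\{\theta\xi(x)^q,|x-y|^\alpha\}. \tag{6}$$
Indeed, if $\xi(x)\ge(1-\frac1{2q})\xi(y)$, then $\xi(y)^q\le2\xi(x)^q$. Otherwise $\xi(y)\le2q\lambda|x-y|$, and $\theta\xi(y)^q\le\theta\xi(y)^\alpha\le|x-y|^\alpha$. The same holds with $\gamma$ in place of $\alpha$.

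For $\varepsilon>0$, put $h=2q(2\varepsilon)^{1/\alpha}$ and define the peak
$$P_c(x)=2\varepsilon\big(1-\min\{1,|x-c|/h\}^q\big),$$
with support $Q_c$. By (6), $P_c\in\Sigma(\alpha)$.

Next, consider a fixed $g$ and a random $f$ with maximizer $c$. Suppose that $M(f)=2\varepsilon$, that $f\le\varepsilon$ outside $Q_c$, and that $\mathbb P(x\in Q_c)\le1/8$ for every $x$. Let $k(x)=\mathbb E(f(x)-g(x))^2$, and suppose that
$$\mathbb E_g\sum_{t\le n}k(X_t)\le1/16. \tag{7}$$
By the chain rule, the average of $\mathrm{KL}(\mathbb P_g,\mathbb P_f)$ is at most $1/32$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$. So, on average over $f$, at most $n/4$ pulls fall in $Q_c$ under $\mathbb P_f$. The average regret is then at least $3n\varepsilon/4$.

**Step 2: The minimax rate.** Take $g=0$ and $f=P_c$, with $c$ uniform on $[\frac14,\frac34]^d$ and $\varepsilon=\kappa\varepsilon_\alpha$. These functions are symmetric and have skewness zero. We have $\mathbb P(x\in Q_c)\le(4h)^d$, so $nk(x)\lesssim\kappa^{2+d/\alpha}$. Thus (7) holds for a small constant $\kappa$, which proves the first claim.

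The same construction proves Proposition 2. Under $g$, the interval contains $0$ with probability at least $0.9$, and contains $2\varepsilon$ with probability at least $0.9-1/8$. It contains both with probability more than $1/2$.

**Step 3: The construction for $\varepsilon_*$.** By Step 2 we may assume $\varepsilon_*\ge\varepsilon_\alpha$. Then $\delta=(b\varepsilon_*)^{-1/2}\le n^{-d/(8\alpha+4d)}$. Choose $q$ so large that $n\delta^{2q}\to0$. Let $\varepsilon=\kappa\varepsilon_*$, with $\kappa$ small enough that $h\le\varepsilon_*^{1/\alpha}$. Let $o$ be the center of the cube, and set
$$\xi(x)=\min\big\{1,\,16\,\big||x-o|-\tfrac38\big|\big\},\qquad g=\varepsilon(1-\xi^q).$$
By (6), $g\in\Sigma(\gamma)$ for large $n$. Its gap function is $\Delta_g=\varepsilon\xi^q$.

Draw $s$ uniformly from $[-\delta,\delta]^d$ and, independently, $v$ uniformly from $\prod_i[-\tau_i/8,\tau_i/8]$. Set
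$$c=o+s+v,\qquad f=g(\cdot-s)+P_c .$$
For large $n$, both terms are supported inside the cube, and both $g$ and $g(\cdot-s)$ vanish on $Q_c$.

We check that $f\in\Sigma(\alpha,\tau)$. If $x\notin Q_c$, then $\Delta(x)\ge\varepsilon\ge f(x)-f(y)$. If $x\in Q_c$, then $f(x)=P_c(x)$ and $f(y)\ge P_c(y)$, so the inequality for $P_c$ applies. Each nonempty level set above zero is the disjoint union of a cube centered at $c$ and a set symmetric about $o+s$. Its barycenter is therefore within $|v^{(i)}|\le\tau_i$ of $c$ in coordinate $i$.

**Step 4: The information bound.** For every $x$, by (3),
$$\mathbb P(x\in Q_c)\le\prod_i\min\{1,h/\delta,8h/\tau_i\}\lesssim1/H(\varepsilon_*,\delta)=\delta^2 .$$
This probability is zero unless $\Delta_g(x)=\varepsilon$. Hence $\mathbb EP_c(x)^2\lesssim\varepsilon\delta^2\Delta_g(x)$. For the translation, $q\ge2$ gives
$$(g(x-s)-g(x))^2\le\big(16q\varepsilon\delta\,(\xi(x)+16\delta)^{q-1}\big)^2\lesssim\varepsilon\delta^2\Delta_g(x)+\delta^{2q}.$$
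The expected regret under $g$ is at most $b$. So the left side of (7) is $\lesssim\varepsilon\delta^2b+n\delta^{2q}=\kappa+o(1)$, with a constant independent of $\kappa$. For small $\kappa$, Step 1 gives regret $\gtrsim n\varepsilon_*$.

If $\tau_i=1$, use instead $\xi(x)=\min\{1,16|x-o-\frac38e_i|\}$, where $e_i$ is the $i$-th basis vector. Then $g\in\Sigma(\gamma,0)$. The barycenter bound for $f$ changes only in coordinate $i$, where there is no constraint. The rest of the proof is the same. ∎

### B.3. Proofs of Corollaries 1 and 2

Write $u=\varepsilon_*$, and recall that $bu\ge1$.

**Corollary 1.** Take all $\tau_i=\bar\tau$. By (3), one of the following holds:
$$bu=1,\qquad bu^{1+d/\alpha}\le(2\bar\tau)^d,\qquad(bu)^{1+d/2}u^{d/\alpha}\le2^d.$$
Since $d\ge2$ and $b^2\ge n$, the first and third imply $u\lesssim\varepsilon_\alpha$. Also $bu^{1+d/\alpha}\ge\bar\tau^d$ always holds. Thus
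$$(\bar\tau^d/b)^{\alpha/(\alpha+d)}\le\varepsilon_*\lesssim\varepsilon_\alpha+(\bar\tau^d/b)^{\alpha/(\alpha+d)} .$$
Theorem 1 with $b=\sqrt n$ gives the stated bound, whose two terms are equal at $\bar\tau=n^{-1/(4\alpha+2d)}$. If $\bar\tau$ is larger by a power of $n$, apply Theorem 2 with $b=n^{1/2+\eta}$, with $\eta$ small and $\gamma$ large. The regret then exceeds $n\varepsilon_\alpha$ by a power of $n$.

**Corollary 2.** Here (3) reads $bu\asymp\max\{u^{-(d-k)/\alpha},(bu)^{-k/2}u^{-d/\alpha}\}$. Hence
$$\varepsilon_*\asymp b^{-\alpha/(\alpha+d_k)},\qquad d_k=\max\Big\{d-k,\frac{2d}{k+2}\Big\}.$$
For $b=n\varepsilon_\gamma$, we have $\varepsilon_*\lesssim\varepsilon_\alpha$ if and only if $\frac{\alpha+d_k}{2\alpha+d}\le\frac{\gamma+d}{2\gamma+d}$, that is,
$$(2d_k-d)\gamma\le d(\alpha+d-d_k). \tag{8}$$
If (8) holds, it also holds with any larger $\alpha'$ in place of $\alpha$, and Theorem 1 gives adaptivity. If it fails, then $k<d$. The last sentence of Theorem 2, with $b=n^{1+\eta}\varepsilon_\gamma$ and $\eta$ small, then rules adaptivity out.

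Finally, $d_k=d-k$ when $2k<d$, and $d_k=4/3$ when $(d,k)=(2,1)$. In the other cases with $d\ge2$, we have $d_k\le d/2$. For $d=k=1$, we have $d_k=2/3$, and (8) reads $\gamma\le3\alpha+1$. ∎

## Appendix C. Proofs of Section 4

**Proof of Theorem 3.** Write $M=M(f)$, $D=d/\alpha-\beta$ and $\eta(t)=(L^2/t)^{1/(D+2)}$. The target rate is $n^{(D+1)/(D+2)}$. Let $K_*$ be the smallest power of two above $Cn^{D/(D+2)}$, for a large constant $C$.

Projection onto the cube is 1-Lipschitz. So the first inequality of (2) holds on $\mathbb R^d$, with any exponent $\gamma\le\alpha$. Moreover,
$$\mu\{x\in[-2,3]^d:\Delta(x)\le v\}\le5^dBv^\beta. \tag{9}$$
Indeed, this set lies in the unit cube if $v<\omega$, and $Bv^\beta\ge1$ if $v\ge\omega$.

**Step 1: A favorable event.** Let $\phi_j(x)$ be the average of $f$ over $x+W_j$. If the estimation step of level $j$ is completed, then $t_j\le n$, so $\zeta_j\le1/100$ and $t_j\ge LK$.

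The estimate $\hat\phi_j(x)$ is an average of $t_j$ independent terms, each bounded by $\sigma_nK$ and of variance at most $\sigma_n^2K$. Its bias is at most $d/n$, and there are at most $K(n+2)^d$ points $x'$. By Bernstein's inequality, with high probability,
$$\sup_{\mathcal A_{j-1}}|\hat\phi_j-\phi_j|\le\sqrt{LK/t_j}\le\zeta_ju_j . \tag{10}$$
In particular $\hat M_j\le M+u_j$. This also holds for $j=0$, with $u_0=1$.

By the Azuma–Hoeffding inequality, we may also assume that $|\sum(U_t-f(X_t))|\le\sqrt{nL}$ over every time interval.

**Step 2: One trial is never rejected.** Take $K=K_*$ and a grid value $\gamma\in[\alpha-1/\log n,\alpha]$. Distances up to $4\ell_i$ contribute at most $u_i$ in (2).

We have $\phi_i(c)\ge M-u_i$. By induction, $c\in\mathcal A_i$, $\hat M_i\ge M-2u_i$ and $\hat\phi_i(c)\ge\hat M_i-3u_i$. So the elimination step does not reject.

For $j\ge2$ and $x\in\mathcal A_{j-1}$, the window $x+W_{j-1}$ contains a point of gap at most $23u_{j-1}$. Every point of $S_j$ is within $3\ell_{j-1}$ of such a point. Hence $\Delta\le47u_{j-1}=94u_j$ on $S_j$, and this is trivial for $j=1$. All pulls of level $j$ thus have mean at least $\hat M_{j-1}-96u_j$, and the monitor does not reject.

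By (9), $S_j$ has $\lesssim u_j^{\beta-d/\gamma}$ cells. This is $O(1)$ for $j=1$. A later level starts only if $t_{j-1}\le n$, which implies $u_j\ge\sqrt{K/n}$. Since $1/\gamma-1/\alpha\lesssim1/\log n$, the number of cells is then $\lesssim u_j^{-D}\le(n/K)^{D/2}$. For $C$ large, it is at most $K$ in both cases.

In the search step, estimates are at most $M+w\le\hat M_j+3w$. A point $x$ with estimate at least $\hat M_j-3u_j$ at precision $u_j$ has gap at most $6u_j$. For $y\in(x+W_j)\cap\Omega$ and $i\le j$, all points of $y+W_i$ then have gap at most $13u_i$. By induction on $i$, $\hat\phi_i(y)\ge\hat M_i-15u_i$ and $y\in\mathcal A_i$. So the search does not reject either.

Consequently only $O(\log^3n)$ trials are run, all with $K\le K_*$. From now on we consider any one of them, whether or not its guess is correct.

**Step 3: Localization.** Call level $j$ *flat* if $\inf f>\hat M_i-4u_i$ for all $1\le i\le j$. At a flat level, (10) gives $\mathcal A_j=\Omega$.

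Suppose level $j$ is not flat. Define $G$ on all of $\mathbb R^d$ by the formula for $\hat G$, with $\phi_i$ in place of $\hat\phi_i$. Then $G(2c-x)=G(x)$. The function $G$ vanishes on $\Omega\setminus\mathcal A_j$ by (10). It vanishes outside $\Omega$ because $\phi_i=\inf f$ there. Since $\zeta_i\le\zeta_j$ for $i\le j$, we get $|G-\hat G|\le\zeta_j$ everywhere.

So $c$ passes the test that defines $z$. The chosen $z$ therefore passes it too, and for all $x$,
$$G(x+2(c-z))=G(2z-x)\ge G(x)-4\zeta_j .$$
Iterate this $J$ times from $x_j$, where $\hat G(x_j)=1$. We obtain $G(x_j+2J(c-z))\ge1-\zeta_j-\frac12>0$, so this point lies in $\mathcal A_j$. Therefore
$$c+W_j/(2J)\subset T_j,\qquad(2J)^{-d}\le(8\zeta_j)^2\le t_j/n. \tag{11}$$
The bound on $(2J)^{-d}$ is the only place where $d\ge2$ is used.

**Step 4: The search reaches the peak.** Let $E_j=M-\hat M_j$. Suppose $c\in\mathcal A_{j-1}$, and let $w\ge u_j$ be dyadic with $E_j\le12w$. Assume that $w\ge\eta(t_j)$ if the level is flat, and that $w\ge\eta(n)$ if it is not.

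We claim that, with high probability, a point drawn for precision $w$ lies within $\min\{w^{1/\alpha},\ell_j\}$ of $c$. Such a point is in $S_j$ and has gap at most $w$.

Suppose first that the level is not flat. Each window $x+W_j$ with $x\in\mathcal A_j$ has average gap at most $E_j+21u_j\le33w$. So at least half of it has gap at most $66w$. Take a maximal disjoint family of these windows. Their threefold dilations cover $\mathcal A_j+W_j$, so (9) gives $\mu(\mathcal A_j+W_j)\lesssim w^\beta$. Also $\mu(\mathcal A_j+W_j)\le K\ell_j^d$. By (11), a draw from $T_j$ succeeds with probability at least
$$\frac{\min\{(2J)^dw^{d/\alpha},\ \ell_j^d\}}{\mu(\mathcal A_j+W_j)}\gtrsim\min\Big\{\frac{nw^D}{t_j},\frac1K\Big\}.$$

If the level is flat, then $K\ell_j^d\ge1$ and $\omega\le E_j+4u_j\le16w$. The latter forces $w^\beta\gtrsim1$. A draw from $\Omega$ then succeeds with probability $\gtrsim\min\{w^D,1/K\}$.

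There are $\gtrsim t_jw^2/L$ draws, and $t_jw^2\ge t_ju_j^2\ge L^2K$ because $t_j\le n$. In both cases the expected number of successes is $\gtrsim L$, which proves the claim.

**Step 5: A surviving trial is nearly optimal.** We show that every level completed without rejection satisfies
$$E_j\lesssim u_j+\eta(t_j). \tag{12}$$

First suppose $c\in\mathcal A_{j-1}$. If $E_j>6u_j$, take the dyadic $w\ge u_j$ with $6w<E_j\le12w$. A successful draw in Step 4 would have estimate at least $M-2w>\hat M_j+3w$, and the trial would be rejected. So $w$ is below the threshold of Step 4. Hence $E_j\le\max\{6u_j,12\eta(t_j)\}$ at a flat level, and $E_j\le\max\{6u_j,12\eta(n)\}$ at any other level. Both bounds imply (12).

Now suppose that $c\in\mathcal A_{j-1}\setminus\mathcal A_j$ at a level completed without rejection. This level is not flat. If $u_j\ge\eta(n)$, then $E_j\le12u_j$, and Step 4 applies with $w=u_j$. It produces a point $x$ with $c\in x+W_j$ and estimate at least $M-2u_j\ge\hat M_j-3u_j$. This would cause rejection.

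Thus $u_j<\eta(n)$ and $E_j\le12\eta(n)$. At each later level $i$ that is not rejected, the elimination step enforces $E_i\le E_{i-1}+4u_i$. So $E_i\le16\eta(n)$, and (12) holds there too.

**Step 6: Conclusion.** Level 1 has regret $\lesssim t_1\lesssim L\sqrt{Kn}$. Level $j+1$ starts only after level $j$ is completed without rejection, and it makes $\lesssim t_j\log n$ pulls. By the monitor, its first $m$ pulls have regret at most
$$m(E_j+100u_{j+1})+2\sqrt{nL}+1.$$
By (12), and since $t\eta(t)$ increases with $t$, this is
$$\lesssim\big(L\sqrt{K_*n}+n\eta(n)\big)\log n\lesssim L\log n\cdot n^{(D+1)/(D+2)}.$$
There are $O(\log n)$ levels in each of the $O(\log^3n)$ trials. Summing over them proves the theorem. ∎
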